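# Sharp and Active-Set-Dependent Convergence Conditions for the Generalized SOR-Like Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized SOR-like iteration method of Li and Wu, with parameters $0<\omega,\tau<2$, for the linear complementarity problem (LCP). Let $\delta$ be the norm of the suitably scaled modulus iteration matrix $B$. For every solvable LCP with a positive semidefinite, possibly nonsymmetric matrix, the method converges globally and R-linearly if $\omega\tau\delta<(2-\omega)(2-\tau)$. For each symmetric positive semidefinite matrix, this condition is also necessary for global convergence on all solvable problems. For a given right-hand side, we prove global convergence beyond this limit. If $B$ is symmetric positive semidefinite, $\delta<1$ and $\min\{\omega,\tau\}\le1$, then $\delta$ can be replaced by $(\delta+2\eta)/3$, where $\eta$ is the norm of the principal submatrix of $B$ on the active set of the solution. If moreover $\delta\le1/2$, it can be replaced by $\eta$, which is sharp. A related condition is proved for nonsymmetric $B$ under a cocoercivity assumption.

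## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0;\tag{1}$$

see [1]. Let $\Omega$ be a positive diagonal matrix. The substitution $z=|x|+x$, $w=\Omega(|x|-x)$, which underlies the modulus-based methods [2], turns (1) into

$$(\Omega+M)x=(\Omega-M)|x|-q.\tag{2}$$

For this equation, Li and Wu [3] proposed the following scheme.

*The Generalized SOR-Like Iteration Method.* Choose $x^{(0)},y^{(0)}\in\mathbb R^n$ and $0<\omega,\tau<2$. For $k\ge0$, set

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega(\Omega+M)^{-1}\big((\Omega-M)y^{(k)}-q\big),\\ y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.\end{cases}\tag{3}$$

Their Theorem 1 gives convergence for positive definite $M$ when

$$\omega\tau\delta<(1-|1-\omega|)(1-|1-\tau|),\qquad\delta=\|(\Omega+M)^{-1}(\Omega-M)\|.\tag{4}$$

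For the absolute value equation (AVE), the choices $\omega=\tau$ and $\omega=1$ give the SOR-like method [4] and the fixed point iteration [5]. The widest ranges that we know for these are $\omega<2/(1+\sqrt\delta)$ and $\tau<2/(1+\delta)$; see Liu, Luo, Chen and Han [6]. Both agree with (4). For $\omega=1$, scheme (3) is a relaxed Douglas–Rachford splitting, for which the bound $2/(1+\delta)$ appears in [7]. In general, it is a fixed point iteration with heavy-ball inertia of either sign, and nonnegative inertia is treated in [8]. None of these conditions depends on the solution. The active set does enter local analyses such as [9].

We improve Theorem 1 of [3] in two steps.

First, we replace (4) by $\omega\tau\delta<(2-\omega)(2-\tau)$, for solvable problems with $\delta\le1$. After a diagonal scaling, every positive semidefinite $M$ satisfies $\delta\le1$. For each symmetric positive semidefinite $M$, the new region is the exact region of global convergence for all solvable right-hand sides (Theorems 1 and 2).

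Second, we enlarge this region for a given $q$, still allowing arbitrary initial vectors. Under a cocoercivity assumption, which holds for positive definite $M$ when $\Omega$ is large enough, we obtain conditions that depend on the active set of the solution (Theorem 3). For symmetric positive definite $M$ with $\Omega-M$ positive semidefinite and $\min\{\omega,\tau\}\le1$, Theorem 4 gives a stronger condition, which is sharp for $\delta\le1/2$. The best parameter pair in the experiments of [3] lies outside even the region of Theorem 1, and Theorems 3 and 4 cover it.

The second step uses integral quadratic constraints and the homotopy argument of Megretski and Rantzer [10], a framework applied to optimization methods in [11]. One of our constraints is of Zames–Falb type [12]. Another exploits the nonnegativity of a sequence, as is done for ReLU networks in [13, 14]. Our contribution is to apply the latter off the active set and to derive explicit parameter regions from the resulting matrix inequality.

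Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. A matrix is called positive (semi)definite if its symmetric part is. For an index set $N$ with complement $\bar N$, we write $x_N$ and $B_{NN}$ for the subvector and the principal submatrix, with norm $0$ if $N$ is empty. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. We say that (3) *converges globally* if, for all initial vectors, $(x^{(k)},y^{(k)})$ tends to $(x^*,|x^*|)$ for some solution $x^*$ of (2).

Sections 2 and 3 contain the two steps. Section 4 treats the AVE, Section 5 returns to the test problems of [3], and Section 6 concludes.

## 2. Convergence of the Generalized SOR-Like Iteration Method

Assume that $\Omega+M$ is nonsingular, as it is for positive semidefinite $M$. Fix a positive diagonal matrix $W$ and put

$$B=W(\Omega+M)^{-1}(\Omega-M)W^{-1},\qquad c=-W(\Omega+M)^{-1}q,\qquad\delta=\|B\|.\tag{5}$$

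The choice $W=I$ gives the $\delta$ in (4). Since $|Wx|=W|x|$, we may rename $Wx,Wy$ as $x,y$. Then (2) reads $x=B|x|+c$, and (3) reads

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega(By^{(k)}+c),\qquad y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.\tag{6}$$

If $\delta<1$, the contraction principle gives a unique solution.

**Lemma 1.** *Let $W=\Omega^{1/2}$.*

*(a) If $M$ is positive semidefinite, then $\delta\le1$. If $M$ is positive definite, then $\delta<1$.*

*(b) If $M-M^T\Omega^{-1}M$ is positive definite, there is $\beta\in(0,1)$ with $\|B\phi\|^2\le\beta\,\phi^TB\phi$ for all $\phi\in\mathbb R^n$.*

*(c) If $M$ is symmetric, so is $B$. If in addition $M$ and $\Omega-M$ are positive semidefinite, so is $B$.*

*Proof.* With $\widehat M=\Omega^{-1/2}M\Omega^{-1/2}$, we have $B=(I+\widehat M)^{-1}(I-\widehat M)$, which gives (c). For $\phi=(I+\widehat M)u$, we have $B\phi=(I-\widehat M)u$, so

$$\|\phi\|^2-\|B\phi\|^2=4u^T\widehat Mu,\qquad\phi^TB\phi-\|B\phi\|^2=2\big(u^T\widehat Mu-\|\widehat Mu\|^2\big).$$

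Parts (a) and (b) follow by compactness of the unit sphere. ∎

We always assume $0<\omega,\tau<2$ and write

$$\xi=\frac{2-\omega}{\omega},\qquad\zeta=\frac{2-\tau}{\tau},\qquad s=\xi+\zeta,\qquad\sigma=\xi\zeta=\frac{(2-\omega)(2-\tau)}{\omega\tau}.$$

For a solution $x^*$, let $e_k=x^{(k)}-x^*$ and $\phi_k=|x^{(k)}|-|x^*|$, so that $\|\phi_k\|\le\|e_k\|$. Eliminating $y$ from (6) gives

$$e_{k+1}-(2-\omega-\tau)e_k+(1-\omega)(1-\tau)e_{k-1}=\omega\tau B\phi_k,\qquad k\ge1.\tag{7}$$

Since $|1-\tau|<1$, R-linear convergence of $x^{(k)}$ to a point $\bar x$ implies R-linear convergence of $y^{(k)}$ to $|\bar x|$, and then $\bar x$ is a solution. It is therefore enough to study $x^{(k)}$.

**Theorem 1.** *Let LCP$(q,M)$ be solvable and let $\delta\le1$. If $\sigma>\delta$, that is,*

$$\omega\tau\delta<(2-\omega)(2-\tau),\tag{8}$$

*then (3) converges globally and R-linearly.*

*Proof.* Fix a solution $x^*$. For $k\ge1$, put $u_k=(e_k+e_{k-1})/2$, $v_k=(e_k-e_{k-1})/2$ and

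$$m_k=\frac{u_{k+1}+u_k}2,\qquad r_k=\frac{v_k-v_{k+1}}2,\qquad p_k=\frac{u_{k+1}-u_k}2=\frac{v_{k+1}+v_k}2.$$

Then $e_k=m_k+r_k$, and (7) becomes $B\phi_k=m_k-\sigma r_k+sp_k$. Also,

$$4m_k^Tp_k=\|u_{k+1}\|^2-\|u_k\|^2,\qquad4r_k^Tp_k=\|v_k\|^2-\|v_{k+1}\|^2,$$

$$m_k^Tr_k=\|p_k\|^2-\tfrac12\big(u_{k+1}^Tv_{k+1}-u_k^Tv_k\big).$$

Define

$$V_k=\frac s2\big(\|u_k\|^2+\sigma\|v_k\|^2\big)+(\sigma+\delta^2)u_k^Tv_k.$$

Expanding the squares and using these identities, we find

$$\begin{aligned}0\ge\|B\phi_k\|^2-\delta^2\|e_k\|^2={}&V_{k+1}-V_k+(1-\delta^2)\|m_k\|^2\\&+(\sigma^2-\delta^2)\|r_k\|^2+(\xi^2+\zeta^2-2\delta^2)\|p_k\|^2.\end{aligned}$$

Here $\sigma>\delta\ge\delta^2$ and $\xi^2+\zeta^2\ge2\sigma$. Hence, for some $\varepsilon>0$,

$$V_{k+1}\le V_k-\varepsilon\big(\|r_k\|^2+\|p_k\|^2\big).\tag{9}$$

Since $\sigma s^2\ge4\sigma^2>(\sigma+\delta^2)^2$, the form $V_k$ is positive definite in $(u_k,v_k)$. In particular, the iterates lie in a compact set.

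We obtain the rate by a standard error bound argument. Let $\mathcal X$ be the solution set, and let $C_1,C_2,\dots$ denote constants independent of $k$. On the compact set,

$$\operatorname{dist}(x,\mathcal X)\le C_1\big\|x-B|x|-c\big\|.$$

Indeed, the residual is affine on each closed orthant. If the orthant meets $\mathcal X$, we apply Hoffman's bound [15]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. On the compact part of any other orthant, the residual is bounded away from zero.

Let $V_k^*$ be the minimum of $V_k$ over $x^*\in\mathcal X$. The vectors $v_k,r_k,p_k$ do not depend on $x^*$, so (9) also holds for $V_k^*$. Moreover, $v_k=p_k+r_k$, and the residual at $x^{(k)}$ equals $(1+\sigma)r_k-sp_k$. Thus

$$V_k^*\le C_2\big(\operatorname{dist}(x^{(k)},\mathcal X)^2+\|v_k\|^2\big)\le C_3\big(\|r_k\|^2+\|p_k\|^2\big)\le C_4(V_k^*-V_{k+1}^*).$$

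So $V_k^*$ decays geometrically. Since $\|x^{(k)}-x^{(k-1)}\|^2\le C_5V_k^*$, the sequence $x^{(k)}$ converges R-linearly. ∎

The numbers $\sigma-1$ and $2-\omega-\tau$ have the same sign, so Lemma 1(a) gives the following.

**Corollary 1.** *For every positive diagonal $\Omega$, method (3) converges globally and R-linearly if $M$ is positive definite and $\omega+\tau\le2$. The same holds if $M$ is positive semidefinite, the LCP is solvable and $\omega+\tau<2$.*

Condition (4) can be written as $\delta<\min\{1,\xi\}\min\{1,\zeta\}$, so it implies both $\delta<1$ and (8). As $\delta\to1$, its region shrinks to the square $\omega,\tau\le1$, whereas (8) retains the triangle $\omega+\tau\le2$.

Theorem 1 of [3] also asserts that the Euclidean error of $(x^{(k)},y^{(k)})$ decreases at every step. This can fail. For $M=1$, $\Omega=19$, $q=0$ and $\omega=\tau=1$, the pair $(0,1)$ is mapped to $(0.9,0.9)$. Inequality (9) is a valid substitute.

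**Theorem 2.** *Let $M$ be positive semidefinite.*

*(a) Suppose that $BS$ has a real eigenvalue $-\lambda\le-\sigma$ for some signature matrix $S$. Then, for some $q$, LCP$(q,M)$ is solvable and (3) has an orbit of period two.*

*(b) Let $M$ be symmetric and $W=\Omega^{1/2}$. Then (3) converges globally for every solvable LCP$(q,M)$ if and only if (8) holds.*

*(c) Let $\Omega$ be a multiple of $I$ and $W=I$. Then (3) converges globally for every solvable LCP$(q,U^TMU)$ with $U$ orthogonal if and only if (8) holds.*

*Proof.* (a) Let $BSv=-\lambda v$ with $v\ne0$ real. Put $\vartheta=\sigma/\lambda\le1$ and $p=\vartheta S|v|$, and choose $q$ so that $c=p-B|v|$. Since $|p|\le|v|$, we have $|p\pm v|=|v|\pm\vartheta Sv$. Substitution shows that

$$x^{(k)}=p+(-1)^kv,\qquad y^{(k)}=|v|+(-1)^k\vartheta\zeta^{-1}Sv$$

satisfy (6). The vector $z=W^{-1}(|v|+p)\ge0$ satisfies $Mz+q=\Omega W^{-1}(|v|-p)\ge0$, so the LCP is feasible. A feasible LCP with a positive semidefinite matrix is solvable [1, Theorem 3.1.2].

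In (b) and (c), sufficiency follows from Lemma 1 and Theorem 1. Suppose that $\sigma\le\delta$.

In (b), the symmetric matrix $B$ has an eigenvalue $\pm\delta$, and (a) applies with $S=\mp I$.

In (c), choose unit vectors with $Bv=\delta u$. There is a symmetric orthogonal $H$ with $Hu=-v$, namely a Householder reflection or $I$. Write $H=USU^T$ with $U$ orthogonal and $S$ a signature matrix. The iteration matrix for $U^TMU$ is $U^TBU$, and $(U^TBU)S\,U^Tu=-\delta U^Tu$. So (a) applies. ∎

## 3. Convergence Conditions Depending on the Active Set

In this section $\delta<1$, and $x^*$ is the unique solution. Let $N$ be any index set containing the *active set*

$$\{i:x_i^*<0\}=\{i:w_i^*>0\}.$$

Such a set is sometimes known beforehand. If the off-diagonal entries of $M$ are nonpositive, then $w_i^*>0$ forces $z_i^*=0$ and hence $w_i^*\le q_i$, so $N=\{i:q_i>0\}$ is admissible.

Our cocoercivity assumption is that, for some $0<\beta<1$ and $0\le\eta\le\beta$,

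$$\|B\phi\|^2\le\beta\,\phi^TB\phi,\qquad\|(B\phi)_N\|^2\le\eta\,\phi^TB\phi\qquad(\phi\in\mathbb R^n).\tag{10}$$

It implies $\delta\le\beta$. By Lemma 1(b), such constants exist for every positive definite $M$ when $W=\Omega^{1/2}$ and the diagonal entries of $\Omega$ are large enough. For symmetric positive semidefinite $B\ne0$, one can take $\beta=\delta$ and $\eta=\|B_{NN}\|$.

For $\theta\in[-\pi,\pi]$, put $P=\cos^2(\theta/2)$, $Q=\sin^2(\theta/2)$ and $X=\cos\theta=P-Q$. The symbol of the left side of (7), divided by $\omega\tau$, is

$$h=P-\sigma Q+\frac{\mathrm is}2\sin\theta=\Big(\cos\frac\theta2+\mathrm i\xi\sin\frac\theta2\Big)\Big(\cos\frac\theta2+\mathrm i\zeta\sin\frac\theta2\Big).\tag{11}$$

Write $\rho=|h|$ and $\alpha=\arg h$. The Cauchy–Schwarz inequality gives

$$\rho\ge P+\sigma Q.\tag{12}$$

For $\mu,\nu\ge0$ and $\phi,e\in\mathbb C^n$, define

$$F(\theta,\phi,e)=(1+2\mu Q)\big(\|\phi\|^2-\|e\|^2\big)-2\mu\sin\theta\operatorname{Im}(\phi^He)-\nu X\|(\phi-e)_{\bar N}\|^2.$$

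**Lemma 2.** *Suppose that, for some $\mu,\nu\ge0$,*

$$F(\theta,\phi,tB\phi/h)>0\qquad(0<\theta\le\pi,\ \ 0\le t\le1,\ \ \phi\in\mathbb C^n\setminus\{0\}).\tag{13}$$

*Then (3) converges globally and R-linearly.*

*Proof. Step 1: uniform positivity.* At $\theta=0$, the form in (13) is nonnegative by continuity. The corresponding form with $\nu=0$ is $\|\phi\|^2-\|tB\phi\|^2$, which is positive. Multiply $\nu$ by a factor slightly less than $1$. The form then becomes positive at $\theta=0$, does not decrease on $(0,\pi/2]$, and stays positive on $[\pi/2,\pi]$ by compactness. Using compactness again, and complex conjugation for $\theta<0$, we may assume

$$F(\theta,\phi,tB\phi/h)\ge\varepsilon\|\phi\|^2\qquad(|\theta|\le\pi,\ 0\le t\le1)\tag{14}$$

for some $\varepsilon>0$.

*Step 2: three inequalities.* Let $\ell^2$ denote the square-summable sequences in $\mathbb R^n$ indexed by $\mathbb Z$ and vanishing for $k<0$. For any $e\in\ell^2$, set $x_k=x^*+e_k$ and define $\phi=\Phi(e)$ by $\phi_k=|x_k|-|x^*|$. Then

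$$\Sigma_1=\sum_k\big(\|\phi_k\|^2-\|e_k\|^2\big)\le0.$$

Since $x^*_{\bar N}\ge0$, we have $(\phi_k-e_k)_{\bar N}=(|x_k|-x_k)_{\bar N}\ge0$. Therefore

$$\Sigma_2=\sum_k(\phi_k-e_k)_{\bar N}^T(\phi_{k+1}-e_{k+1})_{\bar N}\ge0.$$

The third inequality is

$$\Sigma_3=\sum_k\Big[\frac{\|\phi_{k+1}-\phi_k\|^2-\|e_{k+1}-e_k\|^2}4+\frac{(\phi_k+\phi_{k+1})^T(e_{k+1}-e_k)}2\Big]\le0.$$

To prove it, let $\Pi_k=\frac12x_k^T|x_k|-|x^*|^Tx_k$. The $k$th summand equals

$$\Pi_{k+1}-\Pi_k+\tfrac12(x_k+|x_k|)^T(x_{k+1}-|x_{k+1}|).$$

The last term is nonpositive, and $\Pi_k$ has the same limit as $k\to\pm\infty$. Hence $\Sigma_3\le0$.

With $\hat e(\theta)=\sum_ke_k\exp(-\mathrm ik\theta)$, Parseval's identity now gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta,\hat\phi,\hat e)\,d\theta=\Sigma_1-\nu\Sigma_2+2\mu\Sigma_3\le0.\tag{15}$$

*Step 3: homotopy.* Let $G$ be the convolution operator with symbol $B/h$. The characteristic roots $1-\omega$ and $1-\tau$ of the left side of (7) lie in $(-1,1)$. Thus $G$ is bounded on $\ell^2$, and $(G\phi)_k$ depends only on $\phi_j$ with $j<k$. For $g\in\ell^2$ and $t\in[0,1]$, the equation

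$$e=tG\Phi(e)+g\tag{16}$$

therefore determines a sequence $e$ recursively.

If this $e$ lies in $\ell^2$, then (14) and (15) give $\varepsilon\|\phi\|^2\le C_1\|g\|(\|\phi\|+\|g\|)$ in the $\ell^2$ norm. Consequently $\|e\|\le C\|g\|$, with $C$ independent of $t$ and $g$.

For $t=0$, all solutions of (16) lie in $\ell^2$. Suppose that this holds for some $t$, and let $e$ solve (16) with a parameter $t'\in[0,1]$ such that $C\|G\|\,|t'-t|\le1/2$. Then $e$ solves the equation with parameter $t$ and forcing term $g+(t'-t)G\Phi(e)$. Truncating this forcing term after an index $j$ does not change $e_0,\dots,e_j$. Writing $e^{[j]}$ for the truncation of $e$, we get

$$\|e^{[j]}\|\le C\|g\|+\tfrac12\|e^{[j]}\|.$$

As $j$ is arbitrary, $e\in\ell^2$. Finitely many such steps reach $t=1$.

*Step 4: the rate.* Let $e$ be the error sequence of (6). By (7), $g=e-G\Phi(e)$ satisfies the homogeneous form of that recurrence for $k\ge1$, with $g_0=e_0$ and $g_1=e_1-\omega\tau B\phi_0$. Hence $\|g\|^2\le C_2(\|e_0\|^2+\|e_1\|^2)$. Apply Step 3 to the iteration restarted at step $k$. The tails $T_k=\sum_{j\ge k}\|e_j\|^2$ satisfy

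$$T_k\le C_3\big(\|e_k\|^2+\|e_{k+1}\|^2\big)=C_3(T_k-T_{k+2}),$$

so they decay geometrically. ∎

The next lemma reduces (13) to scalar inequalities.

**Lemma 3.** *Assume (10), and let $\mu\ge0$ and $0\le\nu\le1$. For $\theta,t,\phi$ as in (13), put*

$$f=tB\phi,\qquad e=f/h,\qquad R=1+2\mu Q,\qquad\chi=\nu X/R\in[-1,1).$$

*If $f=0$, then $F(\theta,\phi,e)>0$. Otherwise $E=\operatorname{Re}(\phi^Hf)>0$, and the numbers*

$$\eta'=\|f_N\|^2/E,\qquad d=\|f_{\bar N}\|^2/E,\qquad\beta'=\eta'+d$$

*satisfy $\eta'\le\eta$ and $\beta'\le\beta$. In this case $F(\theta,\phi,e)>0$ under either of the following conditions:*

*(i) $\mu=0$ and $\rho>\eta'+\gamma d$, where $\gamma=(1-\chi\cos\alpha)/(1-\chi)$;*

*(ii) $B$ is symmetric, $\nu=1$, and*

$$L:=2(1+\mu)Q\rho^2+2Xd\operatorname{Re}h-R\beta'^2-X\beta'(d-\eta')+4\mu sdPQ>0.$$

*Proof.* If $f=0$, then $F=R(\|\phi\|^2-\chi\|\phi_{\bar N}\|^2)>0$. Otherwise, the assertions on $E,\eta',\beta'$ follow from $t\le1$ and from (10) applied to the real and imaginary parts of $\phi$.

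Define, in blocks indexed by $N$ and $\bar N$,

$$\psi_1=\Big(\phi_N,\ \frac{(1-\chi)\phi_{\bar N}+\chi e_{\bar N}}{\sqrt{1-\chi}}\Big),\qquad\psi_2=\Big(e_N,\ \frac{e_{\bar N}}{\sqrt{1-\chi}}\Big),$$

and let $\Gamma=\eta'+d/(1-\chi)>0$. Direct expansion gives

$$F=R\big(\|\psi_1\|^2-\|\psi_2\|^2\big)-2\mu\sin\theta\operatorname{Im}(\phi^He),$$

$$\|\psi_2\|^2=\frac{E\Gamma}{\rho^2},\qquad\psi_1^H\psi_2=\frac1{\rho^2}\Big(\bar h\,\phi^Hf+\frac{\chi dE}{1-\chi}\Big).$$

In case (i), taking the real part of $(h/\rho)\psi_1^H\psi_2$ yields

$$|\psi_1^H\psi_2|\ge\frac E{\rho^2}\Big(\rho+\frac{\chi d\cos\alpha}{1-\chi}\Big)>\|\psi_2\|^2.$$

So $\|\psi_1\|>\|\psi_2\|$ and $F>0$.

In case (ii), $\phi^Hf=E$ is real, and the last term of $F$ equals $4\mu sPQE/\rho^2$. Using $\|\psi_1\|^2\ge|\psi_1^H\psi_2|^2/\|\psi_2\|^2$ and $(1-\chi)\Gamma\ge d$, we obtain

$$\frac{\rho^2(1-\chi)\Gamma}E\,F\ge R(1-\chi)\Big(\Big|h+\frac{\chi d}{1-\chi}\Big|^2-\Gamma^2\Big)+4\mu sdPQ.$$

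Since $R\chi=X$ and $R(1-\chi)=2(1+\mu)Q$, the right side equals $L$. ∎

We first treat matrices that need not be symmetric.

**Theorem 3.** *Assume (10). Method (3) converges globally and R-linearly in each of the following cases:*

*(a) $\sigma>\beta-\min\{\tfrac12,1-\beta\}\,(\beta-\eta)$;*

*(b) $\beta\le\tfrac12$, $\omega^{-1}+\tau^{-1}\le2$ and $\sigma>\max\{\eta,\ \beta/(2-\beta)\}$.*

*Proof.* By Theorem 1, we may assume $\sigma\le\beta$. Then (12) gives

$$\rho\ge\sigma+(1-\sigma)P\ge\sigma.\tag{17}$$

We use Lemmas 2 and 3(i) with $\mu=0$. If $X\ge0$, then $\gamma\ge1$. If $X<0$, then $0\le\gamma\le1$. Since $\eta'+\gamma d=(1-\gamma)\eta'+\gamma\beta'$, it suffices to prove

$$\rho>\gamma\beta\quad(0\le X<1),\qquad\rho>\eta+\gamma(\beta-\eta)\quad(X<0).\tag{18}$$

For $X<0$, we write $Y=-X=2Q-1\in(0,1]$. By (11) and (12),

$$\rho(1-\cos\alpha)\ge2\sigma Q=\sigma(1+Y),\qquad1-\gamma=\frac{\nu Y(1-\cos\alpha)}{1+\nu Y}.\tag{19}$$

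(a) Take $\nu=\min\{1/2,1-\beta\}$. The hypothesis gives

$$0\le\beta-\sigma<\nu(\beta-\eta)\le\nu\beta\le\beta(1-\beta).\tag{20}$$

Let $0\le X<1$. By (12) and (20),

$$\rho-\beta\ge\tfrac12(1-X)(1+\sigma-2\beta)+X(1-\beta)>X(1-\beta).$$

Also $\cos\alpha\ge0$, so $\beta(\gamma-1)\le\beta\nu X/(1-\nu)\le X(1-\beta)$. This proves the first part of (18).

Let $X<0$. We must show $\beta-\rho<(1-\gamma)(\beta-\eta)$. By (19) and (20), it is enough that

$$\rho(\beta-\rho)\le\sigma(\beta-\sigma)\frac{Y(1+Y)}{1+\nu Y}.\tag{21}$$

This is clear for $\rho\ge\beta$. Otherwise write $\rho=\lambda\sigma+l\beta$ with $\lambda\in(0,1]$ and $l=1-\lambda$, and put $\kappa=\nu/(2-\nu)\le1/3$. From (20),

$$\frac{\beta-\sigma}\sigma\le\frac\nu{1-\nu}\le3\kappa,\qquad\frac{\beta-\sigma}{1-\sigma}\le\frac\beta{1+\beta}\le\frac{1-\nu}{2-\nu}=\frac{1-\kappa}2.$$

The first bound gives $\rho(\beta-\rho)\le\sigma(\beta-\sigma)\lambda(1+3\kappa l)$. The second, together with (17), gives $Y=1-2P\ge\lambda+\kappa l$. Since $\nu\le1/2$,

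$$\frac{Y(1+Y)}{1+\nu Y}-\lambda(1+3\kappa l)\ge Y+\frac{Y^2}3-\lambda(1+3\kappa l)\ge\frac{\lambda^2}3+\kappa l\Big(1-\frac{7\lambda}3\Big).$$

The last expression is affine in $\kappa$. It is nonnegative at $\kappa=0$, and at $\kappa=1/3$ it equals $(10\lambda^2-10\lambda+3)/9>0$. This proves (21).

(b) Take $\nu=1$, and note that $s\le2$. For $0\le X<1$, the factorization (11) and the concavity of $\arctan$ on $[0,\infty)$ give

$$0\le\alpha=\arctan\Big(\xi\tan\frac\theta2\Big)+\arctan\Big(\zeta\tan\frac\theta2\Big)\le\theta.$$

Hence $\gamma\le1+X=2P$, and $\gamma\beta\le P<\rho$.

For $X<0$, the identity $1-YQ=P(1+2Q)$ and (17) give

$$2Q\rho\gamma=\rho+Y(P-\sigma Q)=\rho-\sigma+P\big[\sigma(1+2Q)+Y\big]\le(\rho-\sigma)\frac{2Q(1+\sigma)}{1-\sigma}.$$

The inequality $\sigma\ge\beta/(2-\beta)$ is equivalent to $(\beta-\sigma)(1+\sigma)\le\sigma(1-\sigma)$. With $\rho\ge\sigma$, it follows that $\gamma(\beta-\sigma)\le\rho-\sigma$. Finally, $\gamma<1$ by (19), and $\eta<\sigma$, so

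$$\eta+\gamma(\beta-\eta)<\sigma+\gamma(\beta-\sigma)\le\rho.$$

This proves (18). ∎

For nonsymmetric $B$, the constant $\beta$ may exceed $\delta$. Theorem 3 goes beyond Theorem 1 whenever its threshold is below $\delta$, and Section 5 gives a nonsymmetric example. In the symmetric case, the third inequality in the proof of Lemma 2 yields a gain that does not vanish as $\delta\to1$.

**Theorem 4.** *Let $B$ be symmetric positive semidefinite with $\delta<1$. This holds if $W=\Omega^{1/2}$, $M$ is symmetric positive definite and $\Omega-M$ is positive semidefinite. Put*

$$\eta=\|B_{NN}\|,\qquad\mu=\max\Big\{0,\frac{2\delta-1}{1+\delta}\Big\}.$$

*If $\min\{\omega,\tau\}\le1$ and*

$$\omega\tau\,\frac{\eta+\mu\delta}{1+\mu}<(2-\omega)(2-\tau),\tag{22}$$

*then (3) converges globally and R-linearly. The fraction in (22) is at most $(\delta+2\eta)/3$, and it equals $\eta$ when $\delta\le1/2$.*

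*Proof.* The last sentence follows from $\eta\le\delta$ and $0\le\mu<1/2$. By Theorem 1, we may assume $\sigma\le\delta$. One of $\xi,\zeta$ is then at least $1$ and the other is less than $1$, so $s\ge1+\sigma$. Consequently,

$$\rho^2=(P-\sigma Q)^2+s^2PQ\ge P+\sigma^2Q.$$

Apply Lemma 3(ii) with $\beta=\delta$ and $\nu=1$. Insert the two lower bounds into $L$, and use $P+Q=1$ to make all terms quadratic in $P,Q$:

$$\begin{aligned}L\ge{}&2(1+\mu)Q(P+\sigma^2Q)+2d(P-Q)(P-\sigma Q)-\beta'^2\big(P+(1+2\mu)Q\big)(P+Q)\\&-\beta'(d-\eta')(P^2-Q^2)+4\mu(1+\sigma)dPQ.\end{aligned}$$

Since $\beta'=\eta'+d$, the right side is $2(c_0P^2+c_1PQ+c_2Q^2)$, where

$$\begin{aligned}c_0&=d(1-\beta'),\\c_1&=(1+\mu)(1-\beta'^2)-(1-2\mu)(1+\sigma)d,\\c_2&=(\sigma+\beta')\big[(1+\mu)\sigma-\mu\beta'-\eta'\big].\end{aligned}$$

We have $c_0\ge0$, and $c_2>0$ by (22). As $\beta'$, $d$ and $\sigma$ are at most $\delta$,

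$$c_1\ge(1+\delta)\big[1-2\delta+\mu(1+\delta)\big]\ge0.$$

Since $Q>0$ on $(0,\pi]$, we get $L>0$, and Lemma 2 applies. ∎

The hypothesis on $\sigma$ reduces to $\sigma>\eta$ in Theorem 4 when $\delta\le1/2$, and in Theorem 3(b) when $\eta\ge\beta/(2-\beta)$. No weaker condition in terms of $\beta$ and $\eta$ suffices. To see this, let $\sigma\le\eta\le\beta<1$, $\Omega=W=I$ and

$$M=\operatorname{diag}\Big(\frac{1-\eta}{1+\eta},\frac{1-\beta}{1+\beta}\Big),\qquad c=(-\sigma/\eta-\eta,\ 1)^T.$$

Then $B=\operatorname{diag}(\eta,\beta)$ and the active set is $\{1\}$. The first coordinate has the orbit of period two constructed in Theorem 2(a), with $S=-1$ and $v=1$.

## 4. Generalized SOR-Like Method for AVE

Consider the AVE $Ax-|x|=b$ with $A$ nonsingular. The method of [3] for this equation is (6) with $B=A^{-1}$ and $c=A^{-1}b$. The proofs of Theorems 1, 3 and 4 use only (6), so they apply here with $N\supseteq\{i:x_i^*<0\}$.

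**Theorem 5.** *Let $\delta=\|A^{-1}\|$ and $H=(A+A^T)/2$. The method converges globally and R-linearly in each of the following cases:*

*(a) the AVE is solvable, $\delta\le1$, and (8) holds;*

*(b) $H-I$ is positive definite, and condition (a) or (b) of Theorem 3 holds with $\beta=\|H^{-1}\|$ and $\eta=\|(H^{-1})_{NN}\|$;*

*(c) $A$ is symmetric, $A-I$ is positive definite, $\min\{\omega,\tau\}\le1$, and (22) holds with $\eta=\|(A^{-1})_{NN}\|$.*

*Proof.* Parts (a) and (c) are Theorems 1 and 4. For (b), put $u=A^{-1}\phi$, so that $\phi^TB\phi=u^THu$. We have $\|u\|^2\le\beta\,u^THu$ and $\|u_N\|^2\le\eta\,u^THu$, which is (10). ∎

**Corollary 2.** *Let $A$ be symmetric with $A-I$ positive definite. Put $\eta=\|(A^{-1})_{NN}\|$ and $\nu=\min\{1/2,1-\delta\}$, and let $\mu$ be as in Theorem 4. The SOR-like method ($\tau=\omega$) and the fixed point iteration ($\omega=1$) converge globally and R-linearly for, respectively,*

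$$0<\omega<\frac2{1+\sqrt{\delta-\nu(\delta-\eta)}}\qquad\text{and}\qquad0<\tau<\frac{2(1+\mu)}{1+\eta+\mu(1+\delta)}.$$

Whenever $\eta<\delta$, these intervals strictly contain those of [6, Theorems 3.1 and 4.1]. For $\eta=\delta$, they coincide with them.

## 5. Examples

We verify our hypotheses analytically for the two test problems of [3]. In both, $\Omega=12I$, $n=m^2$ and

$$M=8I-K,\qquad K=I\otimes K_1+K_1\otimes I,\qquad K_1=aZ+(2-a)Z^T.$$

Here $Z$ is the lower shift matrix of order $m\ge3$, and $a=1$ or $a=1.5$. The solution $z^*=(1,2,1,2,\dots)^T$ is positive, so we may take $N=\emptyset$ and $\eta=0$. With $W=I$, we have $B=(20I-K)^{-1}(4I+K)$.

We have $\|K_1\|<2$. Indeed, equality would require a unit vector $v$ with $Zv=Z^Tv$ and $v_1=v_m=0$, which forces $v=0$. Hence $\|K\|<4$. For $\phi=(20I-K)u\ne0$, it follows that

$$\phi^TB\phi-2\|B\phi\|^2=3\big(16\|u\|^2-\|Ku\|^2\big)>0.$$

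So (10) holds with some $\beta<1/2$, and $\delta<1/2$.

The experiments in [3] use $\omega=1$ and include $\tau=1.5$, which gave the fewest iterations, and $\tau=1.6$. These correspond to $\sigma=1/3$ and $\sigma=1/4$. The matrix $K$ has the eigenvalue $4\sqrt{a(2-a)}\cos\frac\pi{m+1}>2$, so $B$ has an eigenvalue greater than $1/3$. By Theorem 2(a) with $S=-I$, both values of $\tau$ fail for some other $q$. No condition independent of $q$ can therefore guarantee their global convergence.

*Example 1 ($a=1$).* The matrix $B$ is symmetric positive definite. For the right-hand side of [3], Theorem 4 gives global R-linear convergence whenever $\min\{\omega,\tau\}\le1$. For $\omega=1$, this is the whole interval $0<\tau<2$, while the bound from (4) tends to $4/3$ as $m$ grows.

Large active sets can also be handled. Suppose that $q$ is changed so that the active set lies in one colour class $N$ of the red-black ordering. Odd powers of $K$ have a zero $NN$ block, so

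$$B_{NN}=\big(480(400I-K^2)^{-1}-I\big)_{NN},\qquad\eta<\frac{480}{384}-1=\frac14.$$

Theorem 4 then covers $\omega=1$ and $0<\tau\le1.6$.

*Example 2 ($a=1.5$).* The matrix $M$ is nonsymmetric. For the right-hand side of [3], Theorem 3(a) requires only $\sigma>\beta/2$. The method therefore converges globally and R-linearly whenever $\omega\tau\le4(2-\omega)(2-\tau)$. This includes $\omega=1$ and $0<\tau\le1.6$, and hence every parameter pair tested for (3) in [3].

## 6. Conclusion

For solvable positive semidefinite LCPs, with the scaling $W=\Omega^{1/2}$, the condition $\omega\tau\delta<(2-\omega)(2-\tau)$ ensures global R-linear convergence of the generalized SOR-like method. For each symmetric positive semidefinite matrix, it is exact if all solvable right-hand sides must be covered. Under the additional assumptions of Theorems 3 and 4, information on the active set yields global convergence beyond this region. We do not know whether the thresholds in Theorem 3(a), or in Theorem 4 for $\delta>1/2$, are optimal.

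## References

[1] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, San Diego, 1992.

[2] Z.-Z. Bai, "Modulus-based matrix splitting iteration methods for linear complementarity problems," *Numerical Linear Algebra with Applications*, vol. 17, pp. 917–933, 2010.

[3] C.-X. Li and S.-L. Wu, "Generalized SOR-like iteration method for linear complementarity problem," research article, published 12 August 2020.

[4] Y.-F. Ke and C.-F. Ma, "SOR-like iteration method for solving absolute value equations," *Applied Mathematics and Computation*, vol. 311, pp. 195–202, 2017.

[5] Y.-F. Ke, "The new iteration algorithm for absolute value equation," *Applied Mathematics Letters*, vol. 99, Article 105990, 2020.

[6] J. Liu, T. Luo, C. Chen, and D. Han, "SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters," arXiv:2412.12608, 2024.

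[7] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Transactions on Automatic Control*, vol. 62, pp. 532–544, 2017.

[8] D. Cortild and J. Peypouquet, "Krasnoselskii–Mann iterations: inertia, perturbations and approximation," arXiv:2401.16870, 2024.

[9] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and alternating direction method of multipliers," *Journal of Optimization Theory and Applications*, vol. 172, pp. 874–913, 2017.

[10] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, pp. 819–830, 1997.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

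[13] Y. Ebihara, H. Waki, V. Magron, N. H. A. Mai, D. Peaucelle, and S. Tarbouriech, "Stability analysis of recurrent neural networks by IQC with copositive multipliers," arXiv:2202.04592, 2022.

[14] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "Discrete-time stability analysis of ReLU feedback systems via integral quadratic constraints," arXiv:2511.12826, 2025.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.
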